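# On the Capacity Region of the Continuous-Time Additive-Multiplicative MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive-multiplicative multiple access channel (AM-MAC) of symbiotic radio at the waveform level. The primary transmitter (PT) has bandwidth $B_1$ and an average power constraint. The backscatter device (BD) has bandwidth $B_2$ and a peak amplitude constraint. Bandwidth is defined through Fourier series on long blocks, and the receiver observes the whole output in white Gaussian noise. We prove three results. First, when the BD's bandwidth is unconstrained, we find the exact capacity region in closed form, at every signal-to-noise ratio (SNR) and direct-link strength. For a single-antenna PT, an exact characterization extends to any number of BDs and receive antennas, with arbitrary compact load sets and memoryless mutual coupling. Second, for all finite bandwidths, the region is a rectangle up to a power factor of 27 dB. Both users therefore attain their single-user pre-logs together, which the symbol-synchronous model forbids. Third, suppose that $B_2\le B_1$, the direct link is at least as strong as the reflected link, and the primary SNR is at least 0 dB. We then determine the region to within a universal constant times $B_2$, however large $B_1/B_2$ is.

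**Index Terms:** Multiple access channel, symbiotic radio, continuous-time channel, peak amplitude constraint, capacity region.

## I. Introduction

A linear Gaussian multiple access channel (MAC) with bandlimited inputs loses nothing when it is sampled at the Nyquist rate. This fails when the inputs are multiplied, because a product occupies a wider band than its factors.

Symbiotic radio is such a channel. A passive BD communicates by varying the reflection of a PT's signal. Zhang and Liang [1] model it by the AM-MAC $Y=(a+W)X+Z$, with $\mathbb E|X|^2\le P$ and $|W|\le1$. They show that the sum capacity equals the PT's single-user capacity, and they compute the rest of the boundary numerically. In that model, each bit of the BD costs the PT at least one bit of its maximum rate.

This paper asks what the trade-off becomes when the users are not tied to a common symbol clock. We consider
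$$Y(t)=(a+W(t))X(t)+Z(t),\qquad 0\le t<T,\tag{1}$$
where $a\ge0$ and $Z$ is complex white Gaussian noise of unit spectral density. The constraints are those of [1]: $X$ has average power at most $P$, and $|W(t)|\le1$ for all $t$.

For odd $n=2m+1$, let $\mathcal T_n$ be the span of $e_k(t)=e^{j2\pi kt/T}$, $|k|\le m$. We require $X\in\mathcal T_{n_1}$ and $W\in\mathcal T_{n_2}$, where $n_i=2m_i+1$ is the largest odd integer not exceeding $B_iT$. When $B_2=\infty$, $W$ is any measurable waveform with $|W|\le1$. Codes extend over many blocks, and $T\to\infty$. The choice $n_1=n_2=1$ gives the model of [1].

Earlier capacity results for multiplicative MACs use discrete time. The case $a=0$ is treated in [2] under average power constraints and in [3] under heterogeneous constraints. Achievable regions with a direct link appear in [4], fixed constellations in [5], and multi-antenna degrees of freedom in [6]. The rate formulas of [7] are widely used for a slow BD. Frequency-shifted backscatter [8] separates the two signals by moving the reflection to another band. In (1), both inputs are centered at zero frequency.

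The closest methods come from single-user channels. Dörpinghaus et al. [9] showed that oversampling raises the pre-log of noncoherent block fading, using the Jacobian of a finite-to-one polynomial map. Mecozzi and Shtaif [10] bounded the loss of direct detection by counting assignments of zeros. Our proof of Theorem 3 combines these ideas with band-edge pilot tones, as used in Kramers–Kronig reception [11], and with pulse shaping under a peak constraint, as in [12]. Our exact results use the wideband expansion of mutual information [13]. For $a=0$, one corner of the exact region is Viterbi's fading-channel rate [14].

Our contributions are as follows.

- For $B_2=\infty$, we give the exact capacity region (Theorem 1) and its extension to many coupled BDs (Theorem 2).
- For all finite bandwidths, we show that the two users can simultaneously attain their single-user bounds with the power divided by 500 (Theorem 3).
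- For $B_2\le B_1$, $a\ge1$ and primary SNR at least one, we determine the region to within a constant number of bits per BD symbol (Theorem 4).

The gains over [1] come from output frequencies outside the PT's band, so the receiver must observe the full bandwidth $B_1+B_2$.

Section II states the results and proves the converses and achievability. Section III evaluates the formulas, and Section IV concludes.

*Notation.* Logarithms are natural, and rates are in nats per second. The time average over a block is $\langle u\rangle$, the Fourier coefficients are $u_k$, and $\|u\|^2=\langle|u|^2\rangle$. Thus $Z_k\sim\mathcal{CN}(0,1/T)$. The *samples* of $u\in\mathcal T_n$ are its values at $n$ equally spaced points. The Toeplitz matrix $\mathsf T_n[g]$ represents the form $\langle g|u|^2\rangle$ on $\mathcal T_n$. The letter $c$ denotes positive universal constants that may change from line to line. We put $A=1+a$, $V=a+W$, $s=P/B_1$, and
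$$C_1=C_1(P)=B_1\log(1+A^2P/B_1),\qquad C_2(P)=B_2\log(1+P/B_2).$$

## II. The Main Results

For fixed $T$, the channel is memoryless across blocks. Its capacity region [15] is the closure of the set of nonnegative pairs satisfying
$$TR_1\le I(X;Y|W,Q_0),\quad TR_2\le I(W;Y|X,Q_0),\quad T(R_1+R_2)\le I(X,W;Y|Q_0),\tag{2}$$
where $X$ and $W$ are independent given a time-sharing variable $Q_0$, and $\mathbb E\|X\|^2\le P$. Let $\mathcal C$ be the set of limit points of such pairs as $T\to\infty$.

**Theorem 1.** *Let $B_2=\infty$. For all $a\ge0$ and $P,B_1>0$, $\mathcal C$ is the union over $\eta\in[0,1]$ of the sets of nonnegative pairs with*
$$\begin{aligned}R_1&\le B_1\log\big(1+s(1+a^2+2a\eta)\big),\\R_2&\le P(1-\eta^2),\\R_1+R_2&\le B_1\log\big(1+s(a+\eta)^2\big)+P(1-\eta^2).\end{aligned}\tag{3}$$
*It is achieved by a Gaussian PT and a BD that switches rapidly between $\eta\pm j\sqrt{1-\eta^2}$. It is also the closure of the union of the regions with finite $B_2$. The sum capacity equals $C_1$ if and only if $A^2s\le a$.*

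For the extension, let BDs $2,\dots,K$ choose measurable waveforms $W_k(t)$ in compact subsets of Euclidean spaces, and let
$$\mathbf Y(t)=\mathbf h\big(W_2(t),\dots,W_K(t)\big)X(t)+\mathbf Z(t).\tag{4}$$
Here $\mathbf h$ is any continuous map into $\mathbb C^N$, and the noise components are independent. Consider a random vector $(Q,W_2,\dots,W_K)$ in which the $W_k$ take admissible values and are independent given $Q$. For $\mathcal J\subseteq\{2,\dots,K\}$, define
$$\mu_{\mathcal J}=\mathbb E\big|\mathbb E[\mathbf h\mid Q,W_{\mathcal J^c}]\big|^2,\qquad \nu_{\mathcal J}=\mathbb E|\mathbf h|^2-\mu_{\mathcal J}.$$

**Theorem 2.** *With no bandwidth constraint on the BDs, the capacity region of (4) is the closure of the set of nonnegative rate vectors that satisfy, for some such random vector and every $\mathcal J$,*
$$\sum_{k\in\mathcal J}R_k\le P\nu_{\mathcal J},\qquad R_1+\sum_{k\in\mathcal J}R_k\le B_1\log(1+s\mu_{\mathcal J})+P\nu_{\mathcal J}.\tag{5}$$

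We now return to (1) with finite bandwidths.

**Theorem 3.** *For all $a\ge0$ and $P,B_1,B_2\in(0,\infty)$,*
$$[0,C_1(P/500)]\times[0,C_2(P/500)]\ \subseteq\ \mathcal C\ \subseteq\ [0,C_1(P)]\times[0,C_2(P)].$$
*Moreover, for each $\epsilon>0$ there is a constant $c_\epsilon$, independent of $P$, such that $(C_1(P)-\epsilon,\ C_2(P)-c_\epsilon)\in\mathcal C$ for all large $P$.*

When $B_2\ll B_1$, a fixed power loss for the PT can exceed the BD's entire rate. The next theorem resolves the trade-off on the BD's own scale. Define
$$\Phi(\rho,d)=\tfrac12\log(1+\rho d)+\tfrac12\log(1+\rho d^2).$$

**Theorem 4.** *Let $B_2\le B_1$, $a\ge1$ and $A^2s\ge1$. Let $\mathcal R$ be the union over $d\in[0,1]$ of the sets of nonnegative pairs with*
$$\begin{aligned}R_1&\le C_1-B_1d/A,\\R_2&\le B_2\,\Phi(P/B_2,d),\\R_1+R_2&\le C_1-B_1d/A+B_2\,\Phi(P/B_1,d).\end{aligned}\tag{6}$$
*There is a universal constant $c$ such that, whenever $(R_1,R_2)$ lies in one of $\mathcal C$ and $\mathcal R$, the pair $\big((R_1-cB_2)^+,(R_2-cB_2)^+\big)$ lies in the other.*

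*Remark 1.* The parameter $d$ is a modulation depth. To protect the PT, the BD stays in a cap of the unit disk near $W=1$. The cap has depth of order $d$ and width of order $\sqrt d$, which accounts for the two terms of $\Phi$.

In the proofs we replace finite $B_i$ by $n_i/T$. This preserves the hypotheses of Theorem 4, and it does not affect the limit because all bounds are continuous in $B_i$. We also assume $n_i\ge3$.

### A. Converse Analysis

Let $S$ be a signal independent of $Z$, and let $\mathsf C$ be $T$ times the second-moment matrix of its coefficients. The Gaussian maximum-entropy bound gives $I(S;S+Z)\le\log\det(\mathsf I+\mathsf C)$.

Suppose $S=S_1+S_2$, the cross moments of $S_1$ and $S_2$ vanish, and $S_1$ lies in a fixed space of dimension $n$. Since $\log\det(\mathsf I+\mathsf C_1+\mathsf C_2)\le\log\det(\mathsf I+\mathsf C_1)+\operatorname{tr}\mathsf C_2$, we obtain
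$$I(S;S+Z)\le n\log\Big(1+\frac Tn\mathbb E\|S_1\|^2\Big)+T\,\mathbb E\|S_2\|^2.\tag{7}$$

#### 1) Case for $B_2=\infty$

Take inputs to (4) that are independent given $Q_0$. Fix $\mathcal J$ and put $\mathbf m(t)=\mathbb E[\mathbf h(t)\mid Q_0,W_{\mathcal J^c}]$. By independence, $\mathbf m(t)$ depends on the waveforms $W_{\mathcal J^c}$ only through their values at $t$.

Condition on $(Q_0,W_{\mathcal J^c})$. Then $\mathbf mX$ lies in a fixed space of dimension at most $n_1$, and its cross moments with $(\mathbf h-\mathbf m)X$ vanish. By (7) and Jensen's inequality,
$$\begin{aligned}\tfrac1TI(W_{\mathcal J};\mathbf Y|X,W_{\mathcal J^c},Q_0)&\le\mathbb E\|(\mathbf h-\mathbf m)X\|^2,\\ \tfrac1TI(X,W_{\mathcal J};\mathbf Y|W_{\mathcal J^c},Q_0)&\le B_1\log\big(1+\mathbb E\|\mathbf mX\|^2/B_1\big)+\mathbb E\|(\mathbf h-\mathbf m)X\|^2.\end{aligned}$$

Let $P'=\mathbb E\|X\|^2\le P$, which we may assume positive. Define $Q=(Q_0,t)$ by reweighting the law of $Q_0$ and a uniform $t$ with the density $\mathbb E[|X(t)|^2\mid Q_0]/P'$. Given $Q$, let each $W_k$ have the conditional law of $W_k(t)$. This construction does not depend on $\mathcal J$. It gives
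$$\mathbb E\|\mathbf mX\|^2=P'\mu_{\mathcal J},\qquad\mathbb E\|(\mathbf h-\mathbf m)X\|^2=P'\nu_{\mathcal J},$$
which proves the converse of Theorem 2.

For $\mathbf h=a+W$, put $\eta^2=\mathbb E|\mathbb E[W|Q]|^2$. Then
$$\mu_\emptyset\le1+a^2+2a\eta,\qquad\mu_{\{2\}}\le(a+\eta)^2,\qquad\nu_{\{2\}}\le1-\eta^2.$$
Hence (5) implies (3).

#### 2) Case for $B_2<\infty$

Given $W$, the signal $VX$ lies in a space of dimension at most $n_1$, and $\|VX\|\le A\|X\|$. Given $X$, the signal $WX$ lies in a space of dimension at most $n_2$, and $\|WX\|\le\|X\|$. The outer bound of Theorem 3 follows from (7) and Jensen's inequality.

#### 3) Case for $B_2\le B_1$

Assume the hypotheses of Theorem 4. Choose the time unit so that $B_2=1$, and write
$$T=n_2=n=2m+1,\qquad B_1=L\ge1,\qquad P=Ls.$$
Put $\omega=W-1=-r+j\phi$, with $r$ and $\phi$ real. The peak constraint gives
$$0\le r\le2,\qquad|\omega|^2\le2r,\qquad|V|^2\le A^2-2ar.\tag{8}$$
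Let $\Pi$ project onto the PT's band $|k|\le m_1$. Let $\Pi_e$ project onto its edges, $m_1-2m<|k|\le m_1$.

**Lemma 1.** *Let $X$ and $W$ be independent. Put $P'=\mathbb E\|X\|^2$, $p=\mathbb E\|\Pi_eX\|^2$, $d=\mathbb E\langle r\rangle$, and*
$$\Lambda=C_1+\frac{A^2(P'-P)}{1+A^2s}.$$
*Then*
$$\tfrac1TI(X;Y|W)\le\Lambda-\frac{Ld}{12A},\tag{9}$$
$$\tfrac1TI(X,W;\Pi Y)\le\Lambda-\frac{Ld}{24A}-\frac p{12s}+\log2,\tag{10}$$
$$\tfrac1TI(X,W;Y\mid\Pi Y)\le\Phi(p,d)+c,\tag{11}$$
$$\tfrac1TI(W;Y|X)\le\Phi(P,d)+\log(1+P'/P)+c.\tag{12}$$

*Proof.* See Appendices A–C. ∎

Inequality (11) says that information outside the PT's band requires both edge power and modulation depth. Inequality (10) charges the PT for each of them.

Add (10) and (11). Since $\Phi(p,d)\le\Phi(s,d)+\log(1+p/s)$ and $\log(1+x)-x/12\le c$,
$$\tfrac1TI(X,W;Y)\le\Lambda-\frac{Ld}{24A}+\Phi(s,d)+c.\tag{13}$$

Now average (9), (12) and (13) over $Q_0$. The mean of $\Lambda$ is at most $C_1$, and the mean of $\log(1+P'/P)$ is at most $\log2$. The function $\Phi(\rho,d)$ is within $\frac12\log2$ of $\frac12\log(1+\rho d)+\log(1+d\sqrt\rho)$, which is concave in $d$. We may therefore replace $d$ by its mean $\bar d\le2$ at a constant cost. Finally, $\Phi(\rho,\bar d)\le\Phi(\rho,\bar d/24)+c$.

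Thus every achievable pair satisfies (6) at depth $\bar d/24$, with $c$ added to each right side. The right sides of (6) are nonnegative, so the converse of Theorem 4 follows.

### B. Achievability

For finite $B_2$ we need bounded bandlimited waveforms of large entropy.

**Lemma 2.** *There is a circularly symmetric random $U\in\mathcal T_n$ with $|U(t)|\le1$ whose coefficients have entropy at least $n\log(\pi/(e^2n))$. There is also a real-valued random $U\in\mathcal T_n$ with $|U(t)|\le1$ whose samples have entropy at least $n\log(2/e)$.*

*Proof.* Write $n=2m+1$. The Fejér pulse $F=\frac1n\sum_{|k|\le m}\big(1-\frac{|k|}{m+1}\big)e_k$ is nonnegative, and its $n$ shifts by multiples of $T/n$ sum to one. Put $U(t)=\sum_i\zeta_iF(t-iT/n)$, where the $\zeta_i$ are independent and uniform on the unit disk, or on $[-1,1]$. Then $|U|\le1$.

The map from $(\zeta_i)$ to the samples is a real circulant matrix of determinant $(m!/(m+1)^m)^2\ge e^{-n}$. The coefficients are $n^{-1/2}$ times a unitary image of the samples. Both entropy bounds follow. ∎

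#### 1) Case for $B_2=\infty$

Fix a random vector as in Theorem 2. By Carathéodory's theorem we may take $Q$ finite. Divide the block into chips of duration $\tau$ and use an independent copy of the vector on each chip. The copies of $Q$ form $Q_0$. Give $X$ independent $\mathcal{CN}(0,P/n_1)$ coefficients.

Given $X$, the chips are independent Gaussian channels with energies $E_i=\int_{\text{chip }i}|X|^2$. A chip of energy $E$ carries conditional information $E\nu_{\mathcal J}+o(E)$ about $W_{\mathcal J}$ as $E\to0$ [13]. Also $\mathbb EE_i=P\tau$ and $\mathbb EE_i^2\le2P^2\tau^2$, so chips with $E_i>\sqrt\tau$ hold a vanishing fraction of the mean energy. Hence, uniformly in $T$,
$$\tfrac1TI(W_{\mathcal J};\mathbf Y|X,W_{\mathcal J^c},Q_0)\ge P\nu_{\mathcal J}-o(1)\qquad(\tau\to0).\tag{14}$$

A receiver that knows $(Q_0,W_{\mathcal J^c})$ can form $\mathbf m^H\mathbf Y$. The chip values of $\mathbf m^H\mathbf h$ are independent and bounded, with mean $\mu_{\mathcal J}$. So the $k$th coefficient of $\mathbf m^H\mathbf Y$ equals $\mu_{\mathcal J}X_k$ plus an uncorrelated error of variance at most $(\mu_{\mathcal J}+P\tau\sup|\mathbf h|^4)/T$. Linear estimation of the $X_k$ gives, again uniformly in $T$,
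$$\tfrac1TI(X;\mathbf Y|W_{\mathcal J^c},Q_0)\ge B_1\log(1+s\mu_{\mathcal J})-o(1).\tag{15}$$

The chain rule, (14) and (15) prove Theorem 2. Taking $Q$ constant and $W=\eta\pm j\sqrt{1-\eta^2}$ with equal probabilities gives (3).

To pass to finite $B_2$, convolve this chip waveform with the Fejér probability kernel in $\mathcal T_{n_2}$. The result $W'$ satisfies the peak constraint. A shift by $t_0$ changes $W$ by at most $4|t_0|/\tau$ in squared norm, and the kernel has mass at most $c/(B_2t_0)$ outside $[-t_0,t_0]$. So, for fixed $\tau$, $\|W-W'\|\to0$ as $B_2\to\infty$, uniformly in $T$.

For any two signals $S,S'$ and $0<\epsilon<1$,
$$I(S;S+Z)\le I(S';S'+Z)+\frac{T\epsilon}{1-\epsilon}\mathbb E\|S'\|^2+\frac T\epsilon\mathbb E\|S-S'\|^2.$$
To see this, split the noise into independent parts of densities $1-\epsilon$ and $\epsilon$, and observe $S'$ and $S-S'$ separately. The first observation is equivalent to two independent ones at SNRs $1$ and $\epsilon/(1-\epsilon)$. Now use (7). Applied with each conditioning in (2), this inequality shows that replacing $W$ by $W'$ causes a vanishing loss.

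Finally, the sum bound in (3) is concave in $\eta^2$. Its derivative in $\eta$ at $\eta=1$ is $2P\big(A/(1+A^2s)-1\big)$. So $\eta=1$ is optimal exactly when $A^2s\le a$. This proves Theorem 1.

#### 2) Case for $B_2<\infty$

Fix $\beta,\delta\in(0,1)$, and put $q=\sqrt{\beta P/2}$ and $b=A-\delta$. Use
$$X=q(e_{m_1}+e_{-m_1})+G,\qquad W=1-\delta+\delta U.$$
Here $U\in\mathcal T_{n_2}$ is the complex waveform of Lemma 2. The data $G$ has independent $\mathcal{CN}(0,(1-\beta)P/n_1)$ coefficients on $-m_1\le k<m_1$, and no others. Thus $V=b+\delta U$.

The map $(G,V)\mapsto VX$ is a polynomial map of $\mathbb C^{n_1+n_2-1}$ to itself. After a shift of indices, the product is almost surely a polynomial of degree $n_1+n_2-2$. The factor $X$ has the known leading coefficient $q$, so it is determined by which roots of the product belong to it. There are therefore at most $2^{n_1+n_2-2}$ preimages. Writing $D$ for the complex Jacobian determinant, a change of variables gives
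$$h(VX)\ge h(G)+h(V)+\mathbb E\log|D|^2-(n_1+n_2-2)\log2.\tag{16}$$

At $(G,U)=0$, the differential is $b\,dG+q(e_{m_1}+e_{-m_1})\,dV$. Its coefficients outside $-m_1\le k<m_1$ are
$$q(dV_l+dV_{l+2m_1}),\quad0\le l\le m_2,\qquad\text{and}\qquad q(dV_{-l}+dV_{-l-2m_1}),\quad1\le l\le m_2.$$
These form a triangular system with diagonal $q$. Hence $|D|=b^{n_1-1}q^{n_2}$ at that point.

The pair $(G,U)$ is circularly symmetric. Jensen's formula along $z\mapsto(zG,zU)$ therefore gives $\mathbb E\log|D|\ge\log(b^{n_1-1}q^{n_2})$. Define
$$I_1=(n_1-1)\log\frac{(1-\beta)b^2P}{B_1},\qquad I_2=n_2\log\frac{\beta\delta^2P}{2e^3B_2}.$$
By (16), Lemma 2 and $h(VX+Z)\ge h(VX)$,
$$I(X,W;Y)\ge I_1+I_2-(n_1+n_2-2)\log2.\tag{17}$$

Given $W$, the outputs with $-m_1\le k<m_1$ are affine in $G$, with determinant $b^{n_1-1}$ at $U=0$. Given $X$, the other $n_2$ outputs are linear in $V$, with determinant of modulus $q^{n_2}$ at $G=0$. The same use of Jensen's formula gives
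$$I(X;Y|W)\ge I_1,\qquad I(W;Y|X)\ge I_2.\tag{18}$$

Charge each user $\log2$ per dimension and let $T\to\infty$. Then
$$\Big(B_1\log\frac{(1-\beta)b^2P}{2B_1},\ \ B_2\log\frac{\beta\delta^2P}{4e^3B_2}\Big)\in\mathcal C$$
whenever both entries are positive.

Take $\beta=\delta=7/9$. We have $b\ge(1-\delta)A$, and both $2(9/2)^3$ and $4e^3(9/7)^3$ are below $500/e$. So the two entries are at least $B_i\log(ex_i)$, where
$$x_1=\frac{A^2P}{500B_1},\qquad x_2=\frac P{500B_2}.$$
If $x_i\ge1$, this is at least $B_i\log(1+x_i)$. If $x_i<1$, user $i$ uses only the bandwidth $x_iB_i$ and obtains at least $x_iB_i\ge B_i\log(1+x_i)$. This proves the inner bound of Theorem 3.

For its last assertion, choose $\beta,\delta$ so that $B_1\log\big((1-\beta)(1-\delta)^2\big)>-\epsilon/2$, and charge the whole loss in (17) to the BD.

#### 3) Case for $B_2\le B_1$

Use the normalization of Section II-A3 and put $n'=n_1-2$. The loss in (17) grows with $L$, so we need a different argument. We make the PT's data bounded near the band edges. Two pilots, of power comparable to $s$, then let the receiver estimate $W$ without knowing the data.

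Write $u^{(i)}$ for the part of $u$ with $|k|\ge m_1-im$.

**Lemma 3.** *There are a universal constant $c_0$ and a random $G\in\mathcal T_{n'}$ such that $\mathbb E\|G\|^2=n'/T$, its coefficients have entropy at least $n'\log(\pi e/T)-cn$, and $\|G^{(i)}\|_\infty\le c_0i$ for all $i\ge1$.*

*Proof.* See Appendix D. ∎

Fix $d\in(0,1]$; the case $d=0$ follows by closure. Put $\delta=d/100$, $\kappa=2c_0+2$ and $s'=P/(L+2\kappa^2)$, so that $s'\ge s/c$. Let $U_1,U_2$ be independent real waveforms from Lemma 2, and use
$$X=\sqrt{s'}\,G+X_p,\qquad X_p=\kappa\sqrt{s'}(e_{m_1}+e_{-m_1}),\qquad W=1-2\delta+\delta U_1+j\sqrt\delta\,U_2.$$
The power constraint holds, and $|W|^2\le(1-\delta)^2+\delta\le1$. Also $|V|\ge A-3\delta$ and $|V-A|\le A/10$.

*The PT's rate.* Given $W$, the Gram matrix of the channel is at least $(A-3\delta)^2\mathsf I$. The entropy power inequality gives
$$I(X;Y|W)\ge n'\log\big(1+(A-3\delta)^2s'e^{-cn/n'}\big).$$
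Now use $\log(1+\theta x)\ge\log(1+x)+\log\theta$ for $\theta\le1$, together with $-2\log(1-3\delta/A)\le d/A$ and $\log(s/s')\le2\kappa^2/L$. As $T\to\infty$,
$$\tfrac1TI(X;Y|W)\ge C_1-Ld/A-c-o(1).\tag{19}$$

*The BD's rate given $X$.* The values of $X$ at $n'$ equally spaced points have entropy at least $n'(\log P-c)$, for every offset of the points. Bound this entropy from above using the density $e^{-|x|^2/P}/(\pi^{3/2}\sqrt P\,|x|)$ for each value, and average over the offset. The result is
$$\mathbb E\langle\log|X|^2\rangle\ge\log P-c.$$

Next, $\log\det\mathsf T_n[g]\ge n\langle\log g\rangle$ for $g\ge0$. This follows by applying Jensen's inequality to each normalized eigenfunction, since their squared moduli sum to $n$.

After the known phase of $X$ is removed, $U_1$ and $U_2$ pass through separate real Gaussian channels. Their Gram matrices are $\delta^2\mathsf T_n[|X|^2]$ and $\delta\,\mathsf T_n[|X|^2]$. By Lemma 2, they carry at least $\frac n2\log(P\delta^2)-cn$ and $\frac n2\log(P\delta)-cn$ nats. Both informations are also nonnegative. Therefore
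$$\tfrac1TI(W;Y|X)\ge\Phi(P,d)-c.\tag{20}$$

*The BD's rate without $X$.* Discard the coefficients of $Y$ and $Z$ with $|k|>m_1+m$. Let $\Pi_o$ project onto $|k|\ge m_1$. Let $\hat V$ minimize
$$\big\|A\,\Pi_o(Y/V'-X_p)\big\|$$
over the compact set of $V'\in\mathcal T_n$ with $|V'-A|\le A/10$. With $\xi=V-V'$,
$$A\,\Pi_o(Y/V'-X_p)=\Pi_o(A\xi X/V')+\Pi_o(AZ/V').\tag{21}$$

Expand $A/V'=\sum_{i\ge0}\psi^i$, where $\psi=1-V'/A\in\mathcal T_n$ and $|\psi|\le1/10$. Multiplication by $\psi^i$ shifts frequencies by at most $im$. So, for every candidate $V'$,
$$\|\Pi_o(AZ/V')\|\le\Xi:=\sum_{i\ge0}10^{-i}\|Z^{(i)}\|.$$
Since $\mathbb E\|Z^{(i)}\|^2\le i+2$, we have $\mathbb E\Xi^2\le c$.

Similarly, $\Pi_o(\xi\psi^iG)=\Pi_o(\xi\psi^iG^{(i+1)})$. Because $m_1\ge m\ge1$, each coefficient of $\xi$ appears on its own in $\Pi_o(\xi X_p)$, so $\|\Pi_o(\xi X_p)\|\ge\kappa\sqrt{s'}\|\xi\|$. The triangle inequality now gives
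$$\|\Pi_o(A\xi X/V')\|\ge\sqrt{s'}\,\|\xi\|\Big(\kappa-\frac{2\kappa}9-c_0\sum_{i\ge0}\frac{i+1}{10^i}\Big)\ge\sqrt{s'}\,\|\xi\|.$$

At $V'=V$, the norm of (21) is at most $\Xi$. Hence $\sqrt{s'}\|V-\hat V\|\le2\Xi$, and $\mathbb E\|V-\hat V\|^2\le c/s$.

Apply the Gaussian entropy bound to the real and imaginary estimation errors, and use Lemma 2. This gives $I(U_1;Y)\ge\frac n2\log(s\delta^2)-cn$ and $I(U_2;Y)\ge\frac n2\log(s\delta)-cn$. Both are nonnegative, and $U_1,U_2$ are independent. Therefore
$$\tfrac1TI(W;Y)\ge\Phi(s,d)-c.\tag{22}$$

Since $I(X,W;Y)=I(W;Y)+I(X;Y|W)$, the bounds (19), (20) and (22) attain all three constraints of (6) to within $c$. This proves Theorem 4.

## III. Numerical Results

Take $a=2$ and $s=10$, as in [1], with $B_1=1$. Without a BD, the PT's capacity is $\log41=3.71$ nats. In the symbol-synchronous model, $R_1+R_2\le\log91=4.51$. For $B_2=\infty$, the table lists the corners of (3) at which the BD is decoded first.

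| $\eta$ | 1 | 0.9 | 0.5 | 0 |
|---|---|---|---|---|
| $R_1$ | 4.51 | 4.47 | 4.26 | 3.93 |
| $R_2$ | 0 | 1.88 | 7.39 | 9.78 |

In every column the PT does better than it would without the BD.

Under the hypotheses of Theorem 4, maximizing over $d$ gives the sum capacity
$$C_1+B_2\,\Phi\big(P/B_1,\ \min\{1,AB_2/B_1\}\big)+O(B_2),$$
with a universal implied constant. At high SNR, the excess over $C_1$ grows as $B_2\log P$. In the symbol-synchronous model it is zero.

## IV. Conclusions

For the continuous-time AM-MAC, we found the exact capacity region when the BDs have no bandwidth constraint. For one BD of finite bandwidth, the region is a rectangle up to a fixed power factor. For a slow BD with $a\ge1$ and primary SNR at least one, the region is known to within a universal number of bits per BD symbol.

We have not optimized the constants. Open problems include the exact region at finite $B_2$, and a gap of order $B_2$ when $a<1$ or the primary SNR is low.

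## Appendix A: Proof of (9) and (10)

Put $\gamma=1+A^2s\ge2$. Let $\mathsf C\succeq0$ and $\mathsf D\succ0$ be matrices of size $n_1$. The inequality $\log x\le x-1$ gives
$$\log\det(\mathsf I+\mathsf C)\le n_1\log\gamma+\log\det\mathsf D+\gamma^{-1}\operatorname{tr}\big[\mathsf D^{-1}(\mathsf I+\mathsf C)\big]-n_1.\tag{23}$$

First take $\mathsf D=\mathsf T_{n_1}[g]$, where $g(t)=1-\mathbb Er(t)/(4A)\in[3/4,1]$. By (8) and $2a\ge A$, we have $\mathbb E|V(t)|^2\le A^2g(t)$.

Put $\theta=d/(4A)$. The eigenvalues of $\mathsf D$ lie in $[3/4,1]$ and have mean $1-\theta$. Hence
$$\log\det\mathsf D\le-n_1\theta,\qquad\operatorname{tr}\mathsf D^{-1}\le n_1(1+4\theta/3).$$
Whenever $\operatorname{tr}(\mathsf D^{-1}\mathsf C)\le A^2P'T$, inequality (23) therefore gives
$$\log\det(\mathsf I+\mathsf C)\le T\Lambda-n_1\theta\Big(1-\frac4{3\gamma}\Big)\le T\Big(\Lambda-\frac{Ld}{12A}\Big).\tag{24}$$

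Let $\mathsf K$ be $T$ times the second-moment matrix of $X$. By concavity and monotonicity of $\log\det$,
$$I(X;Y|W)\le\mathbb E\log\det\big(\mathsf I+\mathsf K^{1/2}\mathsf T_{n_1}[|V|^2]\mathsf K^{1/2}\big)\le\log\det\big(\mathsf I+A^2\mathsf D^{1/2}\mathsf K\mathsf D^{1/2}\big).$$
The matrix $A^2\mathsf D^{1/2}\mathsf K\mathsf D^{1/2}$ satisfies the trace condition, so (24) proves (9).

Now let $\mathsf C$ be $T$ times the second-moment matrix of $\Pi(VX)$. For any waveform $y$,
$$(\Pi y)^H\mathsf D^{-1}\Pi y=\max_{x\in\mathcal T_{n_1}}\big\langle2\Re(\bar xy)-g|x|^2\big\rangle\le\langle|y|^2/g\rangle.$$
By independence of $V$ and $X$, this $\mathsf C$ also satisfies the trace condition. So (24) bounds $I(X,W;\Pi Y)$.

For a second bound on the same quantity, take $\mathsf D=\mathsf I+\Pi_e$. Then $\log\det\mathsf D\le2T\log2$ and $\operatorname{tr}\mathsf D^{-1}\le n_1$. By (8) and $a\ge1$,
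$$\|VX\|^2\le A^2\|X\|^2-\|\omega X\|^2.$$
Since $AX=VX-\omega X$, we also have $A^2\|\Pi_eX\|^2\le3\big(\tfrac12\|\Pi_e(VX)\|^2+\|\omega X\|^2\big)$. Together these give
$$\operatorname{tr}(\mathsf D^{-1}\mathsf C)=T\,\mathbb E\big[\|\Pi(VX)\|^2-\tfrac12\|\Pi_e(VX)\|^2\big]\le A^2T(P'-p/3).$$

As $A^2/\gamma\ge1/(2s)$, inequality (23) yields
$$\tfrac1TI(X,W;\Pi Y)\le\Lambda-\frac p{6s}+2\log2.$$
Averaging this with (24) proves (10). ∎

## Appendix B: Proof of (11)

We use the in-band output to predict the out-of-band output. Let $\Pi_+$ project onto $m_1-m<k\le m_1$, and let $\Pi'_+$ project onto $m_1<k\le m_1+m$. Define $\Pi_-$ and $\Pi'_-$ by reflection. Put $X_\pm=\Pi_\pm X$ and $\hat X_\pm=\Pi_\pm Y/A$. Comparing frequency supports gives
$$\Pi'_\pm Y=\Pi'_\pm(\omega X_\pm+Z),\qquad\hat X_\pm-X_\pm=A^{-1}\Pi_\pm(\omega\,\Pi_eX+Z).$$
All other out-of-band coefficients are pure noise.

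Set $\sigma^2=1+pd^2$ and $v=\sigma^2/(1+p)$. Reveal $\hat\phi=\phi+\xi$, where $\xi\in\mathcal T_n$ is real and has independent Gaussian samples of variance $v$. Since $\mathbb E\|\phi\|^2\le2d\le4$,
$$I(X,W;\hat\phi\mid\Pi Y)\le\frac n2\log\Big(1+\frac{2d}v\Big)\le\frac n2\log\frac{5(1+pd)}{\sigma^2}.\tag{25}$$

The receiver can now subtract $j\hat\phi\hat X_\pm$. This leaves
$$u_\pm=\omega X_\pm-j\hat\phi\hat X_\pm=-rX_\pm-j\xi X_\pm-j\hat\phi(\hat X_\pm-X_\pm).$$
The waveforms $u_\pm$ are independent of the out-of-band noise. Since conditioning reduces entropy,
$$I(X,W;Y\mid\Pi Y,\hat\phi)\le\sum_\pm I\big(u_\pm;\Pi'_\pm(u_\pm+Z)\big).\tag{26}$$

The inputs may be concentrated in short bursts, so we control $u_\pm$ through a fractional moment. Write $[u]_\alpha=(\mathbb E\langle|u|^\alpha\rangle)^{1/\alpha}$. Kolmogorov's inequality [16, Ch. VII] states that projection $\Pi_I$ onto any interval of frequencies satisfies
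$$\langle|\Pi_Iu|^{1/2}\rangle\le c\,\langle|u|\rangle^{1/2}.$$
By the Cauchy–Schwarz inequality, $[\omega\Pi_eX]_1\le\sqrt{2dp}$. Also $\mathbb E\|\Pi_\pm Z\|^2\le1$. Hence $[\hat X_\pm-X_\pm]_{1/2}\le c(\sqrt{dp}+1)$. Using $[fg]_{1/4}\le[f]_{1/2}[g]_{1/2}$ on each term of $u_\pm$, we get
$$[u_\pm]_{1/4}\le c\Big(d\sqrt p+\sqrt{vp}+(\sqrt d+\sqrt v)(\sqrt{dp}+1)\Big)\le c\sigma.$$

Fix a sign and write $u=u_\pm$. It occupies $3m$ consecutive frequencies. Let $Z'$ be independent white noise on those frequencies, and put $\tilde u=u/\sigma+Z'$. Then $[\tilde u]_{1/4}\le c$.

Sample $\tilde u$ at $3m$ equally spaced points. Choose the offset so that the sample average of $\mathbb E|\tilde u|^{1/4}$ is at most its time average. The reference density proportional to $e^{-|y|^{1/4}}$ bounds the entropy of these samples by $cn$. The noise samples are independent, with variance $3m/T\ge1$. Thus $I(u;\tilde u)\le cn$.

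Given $\tilde u$, subtracting $\sigma\Pi'_\pm\tilde u$ from the observation leaves $\Pi'_\pm(Z-\sigma Z')$. Consequently
$$I\big(u;\Pi'_\pm(u+Z)\big)\le cn+m\log(1+\sigma^2).$$
Combining this with (25) and (26),
$$I(X,W;Y\mid\Pi Y)\le\frac n2\log(1+pd)+\frac n2\log\sigma^2+cn=n\big(\Phi(p,d)+c\big).\qquad∎$$

## Appendix C: Proof of (12)

Let $\hat W=W+\xi$, where $\xi\in\mathcal T_n$ has independent $\mathcal{CN}(0,1/P)$ samples. Then
$$I(W;Y|X)\le I(W;\hat W)+I(W;Y|X,\hat W).$$

Given $(X,\hat W)$, the unknown signal $-\xi X$ lies in a space of dimension at most $n$. Its mean power is $P'/P$. By (7) and Jensen's inequality, the second term is at most $n\log(1+P'/P)$.

For the first term, the sample averages of $r$ and $\phi^2$ equal their time averages. Bound the entropy of $1-\Re\hat W$ through its first absolute moment, and that of $\Im\hat W$ through its second moment:
$$\tfrac1nI(W;\hat W)\le\log\big(2e(d+P^{-1/2})\big)+\tfrac12\log\big(2\pi e(2d+P^{-1})\big)-\log\frac{\pi e}P\le\Phi(P,d)+c.\qquad∎$$

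## Appendix D: Proof of Lemma 3

Let $G_0\in\mathcal T_{n'}$ have independent $\mathcal{CN}(0,1/T)$ coefficients. For each $i\ge1$, split $G_0^{(i)}$ into its parts with $k>0$ and $k\le0$. Each part occupies at most $im$ consecutive frequencies. By Bernstein's inequality, its supremum is at most twice its maximum on a uniform grid of $4im$ points.

Let $\mathcal E$ be the event that, for every $i$, the real and imaginary parts of all these grid values have modulus at most $i$. On $\mathcal E$ we have $\|G_0^{(i)}\|_\infty\le ci$.

For each $i$ there are at most $8in$ constraints. Each concerns a centered real Gaussian variable of variance at most $i/4$, so it fails with probability at most $e^{-i}$. Šidák's inequality [17] states that centered jointly Gaussian real variables $g_l$ satisfy $\Pr(\bigcap_l\{|g_l|\le t_l\})\ge\prod_l\Pr(|g_l|\le t_l)$. Hence
$$\Pr(\mathcal E)\ge\prod_{i\ge1}(1-e^{-i})^{8in}\ge e^{-cn}.$$

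Let $G_1$ have the law of $G_0$ given $\mathcal E$, and define $\theta$ by $\mathbb E\|G_1\|^2=\theta n'/T$. Direct calculation gives
$$h(G_1)=n'\log(\pi e\theta/T)+n'(\theta-1-\log\theta)+\log\Pr(\mathcal E).$$
The Gaussian entropy bound then forces $n'(\theta-1-\log\theta)\le cn$. Since $n'\ge n/3$, it follows that $\theta\ge1/c$. The waveform $G=G_1/\sqrt\theta$ has all the stated properties. ∎
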